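# Benchmark Distributions for Stochastic Programs with Limited Distribution Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker who knows only a few moments usually assumes a distribution and optimizes against it. We ask whether one distribution, chosen from the moments alone, can come within a constant factor of the min-max regret in every problem of a large class. We study stochastic programs with simple recourse and an arbitrary, possibly nonconvex, first stage. The random data form uncorrelated blocks with known means and covariances, and no decision puts a block into two recourse rows. For these programs the answer is yes, in every dimension. The distribution is a Student t with two degrees of freedom together with an atom at the mean. Its factor is 5 for the multi-item newsvendor and 9 for random technology with a fixed assignment of blocks to rows. No distribution does better in either case. The factor is at most 729 when the assignment is also a decision. For the multi-item newsvendor with known means and supports we again find the best factor exactly, and under both kinds of information we bound its relative regret. The normal and triangular distributions have no finite factor, and no distribution has one if a random variable may enter two rows.

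## 1 Introduction

We study two-stage stochastic programs with simple recourse. A decision $x$ is chosen from a set $X$ before a random vector $z$ with distribution $P$ is observed. The expected cost is

$$G_P(x)=E_P\Big[c(x,z)+\sum_{j=1}^m\big(t_jL_j(x,z)^++p_j(-L_j(x,z))^+\big)\Big].\tag{1}$$

Here $c(x,\cdot)$ and $L_j(x,\cdot)$ are affine in $z$, and $t_j,p_j\ge0$ are shortage and holding costs. We assume nothing about $X$ or about the dependence on $x$. Capacities, setup costs and integer variables are therefore allowed.

The vector $z$ is divided into blocks, and we distinguish three nested classes.

- **Class I (multi-item newsvendor).** The blocks are scalars, and $L_j=z_j-q_j(x)$.
- **Class II (random technology).** Row $L_j$ involves only block $j$, with coefficients that depend on $x$. Examples are random yield, portfolio shortfall and the stochastic knapsack with an overflow penalty.
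- **Class III (risk pooling).** For each $x$, every block appears in at most one row, and the row may depend on $x$. Examples are the assignment of retailers to stocking locations and of jobs to machines with overtime.

All that is known about $P$ is that it lies in a set $H$. In Section 2, $H$ fixes the mean and support of each demand. In Section 3 it fixes the mean and the positive definite covariance matrix of each block, and different blocks are uncorrelated. No sign restriction is then placed on $z$. In Classes I and II only the laws of the individual blocks enter (1), so their dependence may equally be unknown, or they may be independent.

The largest absolute and relative regrets of $x$ are

$$AEVD(x)=\sup_{P\in H}\Big[G_P(x)-\inf_{y\in X}G_P(y)\Big],\qquad REVD(x)=\sup_{P\in H}\frac{G_P(x)}{\inf_{y\in X}G_P(y)}.$$

Scarf [10] minimized the worst expected cost of a single item with known mean and variance. The single-item AEVD problem was solved by Yue, Chen and Wang [12] and by Perakis and Roels [9], and the single-item REVD problem by Zhu, Zhang and Ye [13]. These solutions rely on the decision being one number. With coupled decisions, even evaluating the regret is a nonconvex problem. For Wasserstein sets and max-affine costs, Fiechtner and Blanchet [4] prove that it is NP-hard, and they give convex relaxations with additive error bounds.

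It is natural, then, to look for a distribution that can simply be assumed. Perakis and Roels found that distributions of maximum entropy perform well. Zhu, Zhang and Ye suggested the triangular and normal distributions on the basis of experiments. They left open whether such assumptions are safe in wider classes of stochastic programs, and named multi-item, dependent and capacitated problems as the next targets.

We make the question precise. A *benchmark* is a distribution $Q$ with finite mean that depends only on $H$. It has *factor* $\kappa\ge1$ on a class if, in every problem of the class, every minimizer $x$ of $G_Q$ satisfies

$$AEVD(x)\le\kappa\inf_{y\in X}AEVD(y).$$

The comparison is with the best regret attainable in that particular problem, however small it is. Our results on the best factor, for at least two blocks, are as follows.

| Information | Class | Best factor |
|---|---|---|
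| mean, support | I | exactly $1+\frac{r\ln r}{r-1}$, with $r$ as in Theorem 1 |
| mean, variance | I | exactly 5 |
| mean, covariance | II | exactly 9 |
| mean, covariance | III | between 9 and 729 |
| either kind | one variable in two rows | $\infty$ |

Under covariance information, the benchmark cost is a weighted average of Scarf's worst-case cost and the cost at the mean. This is Hurwicz's criterion [5]. Min-max regret in these classes thus reduces, up to a constant, to a problem of the same form as Scarf's.

The closest earlier guarantee is the midpoint rule for linear objectives with interval coefficients. It has factor 2, by Kasperski and Zieliński [6] and Conde [1], and Lemma 1(a) below is their argument. The midpoint can be viewed as a Minkowski center of the uncertainty set [3]. Under covariance information no center of $H$ can work, because we show that every member of $H$ has infinite factor. The link between the $t_2$ distribution and Scarf's worst-case *cost* is known; see [7, 2]. We know of no published constant-factor guarantee for the *regret* in the classes above.

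## 2 Min-max regret with mean and support

Let $\mu$ be the mean of $z$. Let $M(x)$ be the cost (1) when $z=\mu$ surely, and put

$$D(x,y)=\sup_{P\in H}[G_P(x)-G_P(y)].$$

The first lemma holds for both kinds of information.

**Lemma 1.** (a) Suppose that for all $x,y\in X$,

$$D(x,y)\le(\kappa-1)D(y,x)+\kappa[G_Q(x)-G_Q(y)].\tag{2}$$

Then every minimizer $x$ of $G_Q$ satisfies $AEVD(x)\le\kappa\inf_yAEVD(y)$.

(b) Suppose that $Q$ has factor $\kappa$ on Class I or II, with at least two blocks. Let $g(z)$ and $h(z)$ be the costs of one row under two decisions, and let $\delta(g,h)=\sup_{P\in H}E_P(g-h)$. Then

$$\delta(g,h)\le(\kappa-1)\delta(h,g)+\kappa E_Q(g-h).\tag{3}$$

The difference $M(x)-M(y)$ contributes equally to the two sides of (2). It is therefore enough to prove (2) for the *excess* $G_P-M$, which is nonnegative by Jensen's inequality.

Under covariance information we replace the constraint $\mathrm{Cov}(z)=\Sigma$ by $\mathrm{Cov}(z)\preceq\Sigma$. This changes no supremum in the paper. Indeed, a law with a smaller covariance can be mixed, with probability $\varepsilon$, with a normal law of mean $\mu$ that restores $\Sigma$. The expectation of a Lipschitz function changes by $O(\sqrt\varepsilon)$.

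In Class I, center and scale each demand to a variable $Z$ with mean zero. The excess of its row is a nonnegative multiple of

$$e_P(a)=E_P(Z-a)^+-(-a)^+,$$

where $a$ is the scaled order quantity. This function increases on $(-\infty,0]$ and decreases on $[0,\infty)$. Define

$$d(a,b)=\sup_P[e_P(a)-e_P(b)]\ge0.$$

The supremum in $D$ separates over the items, so (2) can be checked one item at a time.

**Lemma 2.** Under either kind of information, $d(a,b)$ is the supremum of $e_P(a)$ over the admissible laws that have at most two atoms and satisfy $e_P(b)=0$.

Now let the demand have mean $\mu$ and support $[A,B]$, with $A<\mu<B$. Then $Z=(z-\mu)/(B-A)$ lies in $[-\alpha,\beta]$, where $\alpha+\beta=1$. Put

$$K=\max\Big\{\frac{\ln(1/\alpha)}{\beta},\frac{\ln(1/\beta)}{\alpha}\Big\},\qquad \gamma_+=\alpha K-\frac\alpha\beta\ln\frac1\alpha,\qquad \gamma_-=\beta K-\frac\beta\alpha\ln\frac1\beta .$$

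Both $\gamma_+$ and $\gamma_-$ are nonnegative. For $\kappa\ge1+K$, define a law $Q$ on $[-\alpha,\beta]$ by

$$Q(Z>a)=\frac1\kappa\Big(\frac{\alpha}{\alpha+a}+\gamma_+\Big),\qquad Q(Z<-u)=\frac1\kappa\Big(\frac{\beta}{\beta+u}+\gamma_-\Big)\tag{4}$$

for $0\le a<\beta$ and $0\le u<\alpha$. The remaining mass is placed at zero.

**Lemma 3.** Formula (4) defines a distribution with mean zero, and for all $a,b$,

$$d(a,b)\le K\,d(b,a)+\kappa[e_Q(a)-e_Q(b)].$$

**Theorem 1.** Consider Class I with at least two items, with means $\mu_j$ and supports $[A_j,B_j]$, where $A_j<\mu_j<B_j$. Let

$$r=\max_j\frac{B_j-A_j}{\min\{\mu_j-A_j,\;B_j-\mu_j\}},\qquad \kappa=1+\frac{r\ln r}{r-1}.$$

Any benchmark with the marginals (4) has factor $\kappa$, and no benchmark has a smaller factor. A benchmark with a finite factor gives positive probability to each of the events $\{z_j\ge B_j\}$ and $\{z_j\le A_j\}$.

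The upper bound follows from Lemmas 1 and 3, since the largest $K$ among the items is $r\ln r/(r-1)$. The other assertions are proved in Appendix 6.7. In particular, the triangular, beta and uniform distributions on $[A_j,B_j]$ have no finite factor.

## 3 Min-max regret with mean and covariance

Standardize each block, so that $z$ is an affine function of a vector $\xi\in\mathbb R^n$ with $E\xi=0$ and $\mathrm{Cov}(\xi)\preceq I$. Let $N$ be standard normal in $\mathbb R^n$, and let $V$ be an independent $\chi^2$ variable with two degrees of freedom. The benchmark $Q_\theta$ is

$$\xi=N/\sqrt V\ \text{ with probability }\theta,\qquad \xi=0\ \text{ with probability }1-\theta .$$

Up to an affine term, the cost of a row is $|v_0+a^T\xi|$, where the vector $v=(v_0,a)$ depends on the decision. Write $|v|$ for the Euclidean norm, and put

$$e_P(v)=E_P|v_0+a^T\xi|-|v_0|,\qquad W(v)=|v|-|v_0|,\qquad d(v,w)=\sup_P[e_P(v)-e_P(w)].$$

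Scarf's bound says that $W(v)=\max_Pe_P(v)$. A unit projection of $N/\sqrt V$ has density $\frac12(1+s^2)^{-3/2}$, which gives $e_{Q_\theta}(v)=\theta W(v)$. Different rows involve different coordinates, so their bounds can be attained simultaneously. Hence

$$G_{Q_\theta}(x)=(1-\theta)M(x)+\theta\sup_{P\in H}G_P(x).$$

If the data are affine in $x$ and $X$ is given by linear and integrality constraints, minimizing $G_{Q_\theta}$ is a mixed-integer second-order cone program.

We first treat one item of Class I, with $Z=(z-\mu)/\sigma$ and the scalar notation of Section 2. Scarf's bound is then $\psi(a)=\frac12(\sqrt{1+a^2}-|a|)$.

**Lemma 4.** For all real $a,b$, we have $d(a,b)\le4d(b,a)+4[\psi(a)-\psi(b)]$.

When the decision also controls the coefficients of $\xi$, a row can be stretched and rotated as well as shifted. The comparison then becomes a statement about nonnegative affine functions on a spherical cap.

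**Lemma 5.** For all $v,w\in\mathbb R^{1+n}$, we have $d(v,w)\le8d(w,v)+6[W(v)-W(w)]$.

In Class III two decisions may group the blocks differently, and the supremum over $P$ no longer separates over rows. We match the rows of the two decisions by their overlaps. We then show that one distribution realizes a fixed fraction of all the row comparisons at once, apart from a controlled loss.

**Lemma 6.** Let $(v_j)$ and $(w_k)$ be two finite families of rows. Within each family, suppose that the coefficient vectors of $\xi$ have disjoint supports. Put

$$R=\sup_P\Big[\sum_ke_P(w_k)-\sum_je_P(v_j)\Big],\qquad \Delta=\sum_jW(v_j)-\sum_kW(w_k).$$

Then

$$\sup_P\Big[\sum_je_P(v_j)-\sum_ke_P(w_k)\Big]\le728R+486\Delta .$$

These three lemmas give (2) with $(\kappa,\theta)=(5,\frac45)$, $(9,\frac23)$ and $(729,\frac23)$, respectively. This proves the upper bounds in our main theorem. The lower bounds are in Appendix 6.7.

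**Theorem 2.** Suppose that the blocks are uncorrelated, with known means and positive definite covariance matrices. For any number and size of blocks:

1. $Q_{4/5}$ has factor 5 on Class I.
2. $Q_{2/3}$ has factor 9 on Class II.
3. $Q_{2/3}$ has factor 729 on Class III.

With at least two blocks, no benchmark has a factor below 5 on Class I, or below 9 on Classes II and III. Moreover, a benchmark with finite variances has no finite factor, even on Class I.

The last assertion rules out the normal, gamma, log-normal and uniform distributions, and every other member of $H$.

Known correlations between the blocks cost only a condition number.

**Corollary 1.** Suppose instead that the full covariance matrix $\Sigma$ is known. Let $\Sigma_0$ be its block-diagonal part, and assume $\lambda\Sigma_0\preceq\Sigma\preceq\Lambda\Sigma_0$ with $\lambda>0$. Build $Q_\theta$ from $\Sigma_0$. Then $Q_\theta$ has factor

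- $\kappa=1+4/\lambda$ on Class I, for $\theta=4/\kappa$;
- $\kappa=1+8/\lambda$ on Class II, for $\theta=6/\kappa$;
- $\kappa=1+728\Lambda/\lambda$ on Class III, for $\theta=486\Lambda/\kappa$.

The restriction to one row per block cannot be dropped.

**Theorem 3.** Consider problems in which two newsvendor rows face the same scalar demand. If its mean and variance, or its mean and support, are known, then no benchmark has a finite factor on these problems.

## 4 Relative regret and numerical examples

### 4.1 Bounds on the REVD

Assume that $M_0=\inf_xM(x)>0$ and that $\rho=\inf_yREVD(y)$ is finite. Let $Q$ and $\kappa$ be the benchmark and factor of Theorem 1 or Theorem 2.

**Theorem 4.** (a) In Class I, if $(\kappa-1)(\rho-1)<1$, then every minimizer $x$ of $G_Q$ satisfies

$$REVD(x)\le\frac{\rho}{1-(\kappa-1)(\rho-1)}.$$

(b) In Class I, for any value of $\rho$, every minimizer $x$ of $G_Q+\frac{\kappa-1}{2\kappa M_0}(M-M_0)^2$ satisfies

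$$REVD(x)\le\rho+(\kappa-1)\rho(\rho-1).$$

(c) In Classes II and III with covariance information, every minimizer $x$ of $G_Q$ satisfies $REVD(x)-1\le\kappa\Gamma(\rho-1)$, where $\Gamma=\inf_y\sup_PG_P(y)/M_0$.

None of these rules requires knowledge of $\rho$. The bounds in (a) and (b) are $1+\kappa(\rho-1)+O((\rho-1)^2)$. With at least two items, no benchmark improves the coefficient $\kappa$. To see this, add a large constant to $c$ in the lower-bound instances. Ratios of the quantities $REVD-1$ then tend to the corresponding ratios of $AEVD$.

### 4.2 Numerical examples

The factor in Theorem 1 grows slowly as the mean approaches an end of the support.

| $r$ | 2 | 3 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| $\kappa$ | 2.39 | 2.65 | 3.01 | 3.56 | 5.65 |

In the single-item example of [13], $p=10.10$, $t=15.20$, $\mu=900$ and $\sigma=122$. For the unit ordering costs $0.2$, $1$ and $5$, the benchmark $Q_{4/5}$ orders 900 units. By Tables 1–3 of [13], its regret is 1.33, 1.21 and 1.35 times the optimum. The normal distribution does slightly better there, with 1.18, 1.12 and 1.18.

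The normal distribution fails in the tail. By inequality (9) below, problems with order quantities up to 2, 3 and 4 standard deviations above the mean force its factor to be at least about 8.8, 74 and 1857.

## 5 Conclusions and Future Work

In the three classes studied here, one distribution that depends only on the available moments protects against regret up to a factor independent of the number of items and of the constraints. Under covariance information it must have heavy tails. The weights $\frac45$ and $\frac23$ on Scarf's cost attain the best possible factors in Classes I and II.

Three questions remain. We have not optimized the constant 729, and we do not know whether 9 is also the answer in Class III. Our lower bounds use feasible sets of three points and concern benchmarks only, so convex subclasses or problem-specific algorithms may allow smaller factors. Finally, in Classes II and III our bound on the relative regret involves $\Gamma$, and it would be useful to find a tractable rule whose guarantee does not.

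## References

[1] E. Conde: *A 2-approximation for minmax regret problems via a mid-point scenario optimal solution*, Operations Research Letters 38, 2010.

[2] B. Das, A. Dhara and K. Natarajan: *On the heavy-tail behavior of the distributionally robust newsvendor*, arXiv:1806.05379.

[3] D. den Hertog, J. Pauphilet and M. Y. Soali: *Minkowski centers via robust optimization: computation and applications*, Operations Research, 2024.

[4] L.-B. Fiechtner and J. Blanchet: *Wasserstein distributionally robust regret optimization*, arXiv:2504.10796.

[5] L. Hurwicz: *Optimality criteria for decision making under ignorance*, Cowles Commission Discussion Paper, 1951.

[6] A. Kasperski and P. Zieliński: *An approximation algorithm for interval data minmax regret combinatorial optimization problems*, Information Processing Letters 97, 2006.

[7] A. Müller and D. Stoyan: *Comparison Methods for Stochastic Models and Risks*, Wiley, 2002.

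[8] M. Sion: *On general minimax theorems*, Pacific Journal of Mathematics 8, 1958.

[9] G. Perakis and G. Roels: *Regret in the newsvendor model with partial information*, Operations Research 56, 2008.

[10] H. Scarf: *A min-max solution of an inventory problem*, in Studies in the Mathematical Theory of Inventory and Production, Stanford University Press, 1958.

[11] I. Popescu: *Robust mean-covariance solutions for stochastic optimization*, Operations Research 55, 2007.

[12] J. Yue, B. Chen and M.-C. Wang: *Expected value of distribution information for the newsvendor problem*, Operations Research 54, 2006.

[13] Z. Zhu, J. Zhang and Y. Ye: *Newsvendor optimization with limited distribution information*, report, November 2006.

## 6 Appendix

### 6.1 Proof of Lemma 1

(a) For every $y$ we have $AEVD(x)\le D(x,y)+AEVD(y)$ and $D(y,x)\le AEVD(y)$. If $x$ minimizes $G_Q$, then (2) gives $D(x,y)\le(\kappa-1)AEVD(y)$.

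(b) Put $U=\delta(g,h)-E_Q(g-h)$ and $U'=\delta(h,g)+E_Q(g-h)$. Then $U+U'\ge0$, and (3) says that $U\le(\kappa-1)U'$.

On a second block, choose two row costs $g_2,h_2$ such that $E_P(g_2-h_2)$ is not constant on $H$. After exchanging them if necessary, $U_2=\delta(g_2,h_2)-E_Q(g_2-h_2)$ is positive. Fix $\varepsilon>0$, and scale this row so that $U_2=(U')^++\varepsilon$.

Let $X$ consist of three decisions, with row costs

$$x=(g,g_2),\qquad y=(h,g_2),\qquad y'=(h,h_2).$$

Choose first-stage costs that make $G_Q$ constant on $X$, and then lower the cost of $x$ by $\varepsilon$. Now $x$ is the unique minimizer of $G_Q$. Since the laws of the two blocks can be chosen separately,

$$D(y,x)=U'+\varepsilon,\qquad D(y,y')=(U')^++\varepsilon,\qquad D(x,y')=U+(U')^+ .$$

Hence $U+(U')^+\le\kappa((U')^++\varepsilon)$. Letting $\varepsilon\to0$ gives $U\le(\kappa-1)(U')^+$. If $U'$ were negative, this would give $U+U'<0$. So $U'\ge0$, and (3) follows. ∎

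### 6.2 Proof of Lemma 2

By reflection, assume $b\ge0$. Replace $Z$ by its conditional expectation given the indicator of $\{Z>a\}$. The law remains admissible, $e_P(a)$ is unchanged, and $e_P(b)$ does not increase. The point mass at zero gives the value 0, so assume that the new law has atoms $-u<0<s$.

If $s\le b$, then $e_P(b)=0$ already. Let $s>b$. If $a\notin(-u,b)$, then $e_P(a)-e_P(b)\le0$. Otherwise

$$e_P(a)-e_P(b)=\frac{(b-a)u}{u+s}-(-a)^+ .$$

This increases when $s$ is lowered to $b$, with $-u$ and the mean kept fixed. The resulting law is admissible and has $e_P(b)=0$. ∎

### 6.3 Proof of Lemma 3

Since $\ln(1/s)\ge1-s$, we have $\gamma_++\gamma_-\le K-1$. The total mass in (4) is therefore at most one. Put

$$\varphi_+(a)=\alpha\ln(1+a/\alpha)+\gamma_+a,\qquad \varphi_-(u)=\beta\ln(1+u/\beta)+\gamma_-u .$$

Then $\varphi_+(\beta)=\varphi_-(\alpha)=K\alpha\beta$, so $Q$ has mean zero. Also

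$$\kappa e_Q(a)=K\alpha\beta-\varphi_+(a),\qquad \kappa e_Q(-u)=K\alpha\beta-\varphi_-(u).$$

All excesses vanish outside $(-\alpha,\beta)$, so we may assume $a,b\in[-\alpha,\beta]$. By reflection, assume $a\ge0$. On any interval containing zero, the mean-zero law on the endpoints maximizes every convex expectation. Together with Lemma 2, this gives the values of $d$ used below.

*Case 1: $b\ge a$.* Here $d(a,b)=(b-a)\alpha/(\alpha+b)\le\varphi_+(b)-\varphi_+(a)$, which suffices.

*Case 2: $0\le b<a$.* Here $d(a,b)=0$ and $d(b,a)=(a-b)\alpha/(\alpha+a)$. The function

$$\frac{(\alpha+a)\varphi_+(a)}{\alpha a}=\Big(1+\frac\alpha a\Big)\ln\Big(1+\frac a\alpha\Big)+\gamma_+\Big(1+\frac a\alpha\Big)$$

increases in $a$ and equals $K$ at $a=\beta$. Thus

$$\varphi_+(a)\le K\alpha a/(\alpha+a).\tag{5}$$

By concavity, $\varphi_+(a)-\varphi_+(b)\le(a-b)\varphi_+(a)/a\le Kd(b,a)$, as required.

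*Case 3: $b=-u<0$.* Here $d(a,b)=(\beta-a)u/(\beta+u)$. By (5),

$$Kd(b,a)=\frac{K(\alpha-u)a}{\alpha+a}\ge\Big(1-\frac u\alpha\Big)\varphi_+(a).$$

It therefore suffices to prove

$$\frac{\beta-a}{\beta+u}+\frac{\varphi_+(a)}{\alpha}\le\frac{\varphi_-(u)}u.\tag{6}$$

Put $\tau=\alpha/\beta$, $s=a/\beta\in[0,1]$ and $y=u/\beta\in(0,\tau]$. Let

$$\eta(y)=\frac{\ln(1+y)}y=\int_0^1\frac{dt}{1+ty}.$$

This function is convex and decreasing, and $\eta(y)\ge1/(1+y)$. The identity $\varphi_+(\beta)=\varphi_-(\alpha)$ reads $\ln(1+1/\tau)+\gamma_+/\tau=\eta(\tau)+\gamma_-$.

Suppose first that $\tau\le1$. Then $\gamma_+=0$, and (6) becomes

$$\frac{1-s}{1+y}+\ln\frac{\tau+s}{\tau+1}+\eta(\tau)\le\eta(y).$$

Over all $s>-\tau$, the left side is largest when $\tau+s=1+y$. Its value there is

$$\frac{\tau-y}{1+y}+\ln\frac{1+y}{1+\tau}+\eta(\tau).$$

This is convex in $\tau\in[y,1]$. At $\tau=y$ it equals $\eta(y)$. At $\tau=1$ it equals $\frac{1-y}{1+y}+y\eta(y)\le\eta(y)$. So (6) holds.

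Suppose next that $\tau\ge1$. Then $\gamma_-=0$, and (6) becomes

$$\frac{1-s}{1+y}+s\,\eta(\tau)+g_\tau(s)\le\eta(y),\qquad g_\tau(s)=\ln\Big(1+\frac s\tau\Big)-s\ln\Big(1+\frac1\tau\Big).$$

The function $g_\tau$ vanishes at 0 and 1, and $g_\tau''=-(\tau+s)^{-2}$. Hence $g_\tau\le g_1$. For $y\le1$ the claim therefore follows from the case $\tau=1$.

For $1\le y\le\tau$, put $J(y)=\ln(1+y)-y/(1+y)$. This function is increasing, is convex on $[0,1]$, and has $J(0)=0$. The tangent to $g_\tau$ at $s=1$ gives $g_\tau(s)\le(1-s)J(1/\tau)$. Moreover,

$$J(1/\tau)\le J(1/y)\le\frac{J(1)}y\le\frac{J(y)}y=\eta(y)-\frac1{1+y}.$$

Together with $\eta(\tau)\le\eta(y)$, this proves (6). ∎

### 6.4 Proof of Lemma 4

We use Scarf's bound $e_P(a)\le\psi(a)$, which is attained by a law with atoms $a\pm\sqrt{1+a^2}$. We also use Cantelli's inequality $P(Z\ge s)\le1/(1+s^2)$ for $s>0$, which is attained by the law with atoms $s$ and $-1/s$. By reflection, assume $a\ge0$.

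*Case 1: $b\ge a$.* For $s>0$,

$$-\psi'(s)=\frac1{2\sqrt{1+s^2}\,(\sqrt{1+s^2}+s)}\ge\frac1{4(1+s^2)}.$$

Hence $d(a,b)\le\int_a^b(1+s^2)^{-1}ds\le4[\psi(a)-\psi(b)]$.

*Case 2: $0\le b<a$.* Here $d(a,b)=0$. Scarf's law for $b$ gives $d(b,a)\ge\psi(b)-\psi(a)$.

*Case 3: $b=-u<0$.* If $a\ge\sqrt{1+u^2}-u$, then Scarf's law for $b$ has $e_P(a)=0$. Thus $d(b,a)=\psi(b)$, and the claim follows from $d(a,b)\le\psi(a)$.

Otherwise $a^2+2au<1$. For $a>0$, the law with atoms $a$ and $-1/a$ gives

$$d(b,a)\ge\frac{a(1-au)}{1+a^2}\ge\frac a2\ge\psi(0)-\psi(a).$$

The resulting bound on $d(b,a)$ is trivial for $a=0$. By Case 1 and reflection,

$$d(a,b)\le d(0,b)\le4[\psi(0)-\psi(b)]\le4d(b,a)+4[\psi(a)-\psi(b)].\qquad∎$$

### 6.5 Proof of Lemma 5

Put $\ell_v(s)=v^Ts-|v_0|$ for $s\in\mathbb R^{1+n}$. We first show that

$$d(v,w)=\max_{|s|\le1}\big[\ell_v(s)-(|w^Ts|-|w_0|)^+\big],\tag{7}$$

and that the supremum defining $d$ is attained.

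Let $\hat\xi=(1,\xi)$, so that $E\hat\xi\hat\xi^T\preceq I$. Given $P$, let $\epsilon\in\{\pm1\}$ be the sign of $v^T\hat\xi$, and put $s=E[\epsilon\hat\xi]$. Then $|s|\le1$ by Cauchy–Schwarz. Also $e_P(v)=\ell_v(s)$ and $E|w^T\hat\xi|\ge\max\{|w^Ts|,|w_0|\}$. This gives "$\le$" in (7).

Conversely, let $s=(s_0,s')$ with $|s|\le1$. Take $\epsilon=\pm1$ with mean $s_0$, and put $\xi=s'(\epsilon-s_0)/(1-s_0^2)$, or $\xi=0$ if $|s_0|=1$. This law is admissible, and $E[\epsilon\hat\xi]=s$. For every $w$ it satisfies

$$E|w^T\hat\xi|=\tfrac12|w_0+w^Ts|+\tfrac12|w_0-w^Ts|=\max\{|w^Ts|,|w_0|\}.$$

This proves (7).

Put $R=d(w,v)\ge0$ and $\Delta=W(v)-W(w)$. The lemma is immediate if $v=0$ or $w=0$. Otherwise let $\hat v=v/|v|$ and $\hat w=w/|w|$. By (7),

$$R=\max_{|s|\le1}\ \min_{|\lambda|\le1}\big[\ell_w(s)-\lambda v^Ts+|\lambda||v_0|\big].$$

The bracket is affine in $s$ and convex in $\lambda$, and both domains are compact and convex. The minimax theorem [8] therefore provides one $\lambda$ that works for all $s$. Replacing $v$ by $-v$ if necessary, we have $0\le\lambda\le1$ and

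$$h(s):=\lambda\ell_v(s)-\ell_w(s)+R\ge0\qquad\text{for all }|s|\le1.$$

Choose $e=(\pm1,0)$ with $w^Te=|w_0|$. Then $h(e)\le R$. Evaluating $h$ at $\hat w$ gives

$$h(\hat w)+(1-\lambda)W(v)+\tfrac\lambda2|v|\,|\hat v-\hat w|^2=R+\Delta,\tag{8}$$

where all three terms on the left are nonnegative. Let $C=\{s:|s|\le1,\ \ell_w(s)\ge0\}$. A unit vector $s$ lies in this cap exactly when $|s-\hat w|\le|e-\hat w|$.

*Case 1: $\hat v\notin C$.* Then $|\hat v-e|\le2|\hat v-\hat w|$, and so

$$W(v)\le|v|-v^Te=\tfrac12|v|\,|\hat v-e|^2\le2|v|\,|\hat v-\hat w|^2 .$$

By (8), $R+\Delta\ge W(v)/4$. Hence $d(v,w)\le W(v)\le4(R+\Delta)\le8R+6\Delta$.

*Case 2: $\hat v\in C$.* By (7), $d(v,w)\le\max_{|s|\le1}[\ell_v(s)-\ell_w(s)^+]$. Moving a point outside $C$ toward $\hat v$, until it meets $C$, does not decrease this objective. Therefore

$$d(v,w)\le\max_{s\in C}[\ell_v(s)-\ell_w(s)]\le\max_{s\in C}h(s)+(1-\lambda)W(v)-R .$$

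The affine function $h$ is nonnegative on the unit ball. On the unit sphere it therefore has the form $h_0+h_1|s-o|^2$, with $h_0,h_1\ge0$ and $|o|=1$. Its maximum over $C$ is attained at a unit vector $s$, for which

$$|s-o|\le|e-\hat w|+|\hat w-o|\le|e-o|+2|\hat w-o| .$$

Squaring gives $|s-o|^2\le3|e-o|^2+6|\hat w-o|^2$. Hence $h(s)\le3h(e)+6h(\hat w)$. Using (8),

$$d(v,w)\le2R+6h(\hat w)+(1-\lambda)W(v)\le2R+6(R+\Delta).\qquad∎$$

### 6.6 Proof of Lemma 6

Discard the rows that do not involve $\xi$, since their excess is zero. Let $u_j$ and $u'_k$ be the unit vectors along the coefficients of $\xi$ in $v_j$ and $w_k$. Let $S_j$ and $T_k$ be their supports. Let $\pi_{jk}$ be the squared norm of $u_j$ restricted to $T_k$, and let $\pi'_{jk}$ be the squared norm of $u'_k$ restricted to $S_j$. Then

$$\sum_k\pi_{jk}\le1,\qquad\sum_j\pi'_{jk}\le1,\qquad(u_j^Tu'_k)^2\le\pi_{jk}\pi'_{jk}.$$

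Say that $j$ *lies in* $k$ if $\pi_{jk}>\frac12$. Each $j$ lies in at most one $k$. If some rows lie in $k$, match $k$ with one of them, denoted $j(k)$, that has the largest $\pi'_{jk}$. Call the other rows lying in $k$ *bad*. Let $W_b$ be the sum of $W(v_j)$ over all bad rows.

*Step 1: the bad rows have small total weight.* Put $\sigma_j^2=\sum_k(u_j^Tu'_k)^2\le1$. A bad row $j$ lying in $k$ has $\pi'_{jk}\le\frac12$. Hence

$$\sigma_j^2\le\tfrac12\pi_{jk}+(1-\pi_{jk})\le\tfrac34 .$$

Take $\xi=\sum_kY_ku'_k$, where the $Y_k$ are independent, have mean zero and variance at most one, and attain Scarf's bounds $W(w_k)$. This law is admissible. The variance of $u_j^T\xi$ is at most $\sigma_j^2$. Scarf's bound is convex in the standard deviation and vanishes at zero, so $e_P(v_j)\le\sigma_jW(v_j)$. Consequently

$$R+\Delta\ge\sum_j(1-\sigma_j)W(v_j),\qquad\text{and so}\qquad W_b\le\tfrac{15}2(R+\Delta).$$

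*Step 2: directions that only bad rows of the first family can see.* Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the vectors $u_j$ with $j$ not bad. Put

$$f_k=u'_k-(u_{j(k)}^Tu'_k)\,u_{j(k)}$$

if $k$ is matched, and $f_k=u'_k$ otherwise.

If $j$ is not bad and $j\ne j(k)$, then $\pi_{jk}\le\frac12$. Also, $f_k$ agrees with $u'_k$ on $S_j$ for every $j\ne j(k)$. Therefore

$$|\Pi f_k|^2\ge|f_k|^2-\tfrac12\sum_{j\ne j(k)}\pi'_{jk}\ge\tfrac12|f_k|^2 .$$

Define $\hat f_k=f_k/|f_k|$ and $\nu_k=|f_k|\,\Pi f_k/|\Pi f_k|^2$, with both equal to zero if $f_k=0$. Since $\Pi u'_k=\Pi f_k$, we have $\nu_k^Tu'_k=|f_k|$. Moreover, $\nu_k$ is a multiple of $\Pi\hat f_k$ by a factor of at most 2.

The vector $f_k$ is supported on $T_k\cup S_{j(k)}$, or on $T_k$ if $k$ is unmatched. Each coordinate therefore lies in at most two of these supports. It follows that

$$\sum_k\hat f_k\hat f_k^T\preceq2I,\qquad\sum_k\nu_k\nu_k^T\preceq8\Pi .$$

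*Step 3: one law for all the comparisons.* For matched $k$, the rows $w_k$ and $v_{j(k)}$ depend only on the projection of $\xi$ onto the span of $u_{j(k)}$ and $\hat f_k$. So there is a pair $(Y_k,Y'_k)$, with mean zero and covariance at most $I$, such that $Y_ku_{j(k)}+Y'_k\hat f_k$ attains $d(w_k,v_{j(k)})$. For unmatched $k$, choose $Y'_k$ so that $Y'_k\hat f_k$ attains $W(w_k)$. Take these variables independent over $k$, and put

$$\zeta=\sum_{k\text{ matched}}Y_ku_{j(k)}+\sum_kY'_k\nu_k .$$

Then $\mathrm{Cov}(\zeta)\preceq(I-\Pi)+8\Pi\preceq8I$.

For $j$ not bad, $u_j^T\zeta$ equals $Y_k$ if $j=j(k)$, and equals zero if $j$ is unmatched. The variable $(u'_k)^T\zeta$ equals $(u_{j(k)}^Tu'_k)Y_k+|f_k|Y'_k$, without the first term if $k$ is unmatched, plus an independent term of mean zero. By Jensen's inequality, this extra term can only increase the excess of $w_k$.

Let $\xi=\zeta$ with probability $\frac18$, and $\xi=0$ otherwise. This law is admissible, and its excesses are $\frac18$ of those of $\zeta$. The bad rows have total excess at most $W_b$. Hence $R\ge S/8-W_b$, where

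$$S=\sum_{k\text{ matched}}d(w_k,v_{j(k)})+\sum_{k\text{ unmatched}}W(w_k).$$

By Step 1, $S\le8R+60(R+\Delta)$.

*Step 4: conclusion.* The left side of the lemma is at most

$$\sum_{k\text{ matched}}d(v_{j(k)},w_k)+\sum_{j\text{ unmatched}}W(v_j),$$

where the unmatched rows $j$ include the bad ones. By Lemma 5, this is at most

$$8\sum_{k\text{ matched}}d(w_k,v_{j(k)})+6\Delta+6\sum_{k\text{ unmatched}}W(w_k)\le8S+6\Delta\le544R+486\Delta .$$

Since $R\ge0$, the lemma follows. ∎

### 6.7 Proof of the lower bounds in Theorems 1 and 2

Let $Q$ have factor $\kappa$, and let $Z$ be a scaled coordinate of one block. Under covariance information, $Z$ can have any law with mean zero and variance at most one (compare [11]).

*Class I.* For $0\le a<b$, apply (3) to $(Z-a)^+$ and $(Z-b)^+$, in both orders. This gives

$$d(a,b)\le\kappa\int_a^bQ(Z>s)\,ds\le(\kappa-1)d(a,b).$$

Put $T(b)=1/(1+b^2)$ under variance information, and $T(b)=\alpha/(\alpha+b)$ for $b\le\beta$ under support information. Some admissible law has mass $T(b)$ at $b$ and the rest below zero. So $d(a,b)\ge(b-a)T(b)$, and letting $a\uparrow b$ gives

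$$\kappa\,Q(Z\ge b)\ge T(b).\tag{9}$$

Under variance information, (9) forces an infinite variance. Under support information, (9) and its reflection force mass at or beyond both endpoints. Substituting (9) into the previous display yields

$$\int_a^bT(s)\,ds\le(\kappa-1)d(a,b).$$

Under support information, take the item that defines $r$, reflected so that $\alpha\le\beta$. With $a=0$ and $b=\beta$ we obtain $\alpha\ln(1/\alpha)\le(\kappa-1)\alpha\beta$. That is, $\kappa\ge1+r\ln r/(r-1)$.

Under variance information, use $d(a,b)\le\psi(a)\le1/(4a)$ and let $b\to\infty$. Then $\kappa-1\ge4a\arctan(1/a)$. Letting $a\to\infty$ gives $\kappa\ge5$.

*Classes II and III.* Class III contains Class II, so it suffices to treat the latter. Fix $\omega>1$, and put $g_k=\omega^k(Z-\omega^k)^+$ for $k\ge0$. Cantelli's law with an atom at $\omega^{k+1}$ gives

$$\delta(g_k,g_{k+1})\ge\frac{\omega^{2k}(\omega-1)}{1+\omega^{2k+2}}\ \longrightarrow\ \frac{\omega-1}{\omega^2}\qquad(k\to\infty).$$

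On the other hand, $g_{k+1}-g_k\le\omega^k(\omega-1)\big(Z-(\omega+1)\omega^k\big)^+$. The bound $\psi(a)\le1/(4a)$ then gives

$$\delta(g_{k+1},g_k)\le\frac{\omega-1}{4(\omega+1)}.$$

Sum (3) over the pairs $(g_k,g_{k+1})$ with $0\le k<k_0$. The terms involving $Q$ telescope to at most $\kappa E_Qg_0<\infty$. Dividing by $k_0$ and letting $k_0\to\infty$ gives $\kappa-1\ge4(\omega+1)/\omega^2$. Letting $\omega\downarrow1$ gives $\kappa\ge9$. ∎

### 6.8 Proofs of Corollary 1 and Theorem 3

*Corollary 1.* Let $d_\Sigma(x,y)$ and $d_0(x,y)$ be the largest differences of excess under the covariance bounds $\Sigma$ and $\Sigma_0$. Mixing a law with the point mass at $\mu$ multiplies its covariance and all its excesses by the same weight. Since $\lambda\le1\le\Lambda$, it follows that

$$\lambda d_0\le d_\Sigma\le\Lambda d_0 .$$

In Classes I and II we also have $d_\Sigma\le d_0$, because only the laws of the individual blocks matter. Substituting these bounds into Lemmas 4, 5 and 6 gives (2) with the stated $\kappa$ and $\theta$. In each case $\theta\le1$. ∎

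*Theorem 3.* Let $Q$ be any benchmark. Choose $u>0$ that is not an atom of $Z$ under $Q$, with $u<\beta$ in the case of support information. Give both rows $t_j=1$ and $p_j=0$.

Decision $x$ orders $(u-\varepsilon,u+\varepsilon)$, and decision $y$ orders $(u,u)$. The recourse cost of $x$ exceeds that of $y$ by $(\varepsilon-|Z-u|)^+$. Charge $y$ the first-stage cost

$$c_\varepsilon=\varepsilon\,Q(|Z-u|<\varepsilon)+\varepsilon^2=o(\varepsilon).$$

Then $x$ is the unique minimizer of $G_Q$ on $\{x,y\}$. However, $AEVD(y)\le c_\varepsilon$, while $AEVD(x)\ge\varepsilon T(u)-c_\varepsilon$. The ratio is unbounded as $\varepsilon\to0$. ∎

### 6.9 Proof of Theorem 4

Fix any $y$ with $\rho'=REVD(y)<\infty$. We prove the bounds with $\rho'$ in place of $\rho$, and then let $\rho'\downarrow\rho$. Recall that $G_P\ge M\ge M_0$.

In Class I, Lemma 2 applied to each item shows that $D(y,x)$ is a supremum over laws with $G_P(x)=M(x)$. For such laws, $G_P(y)\le\rho'M(x)$. Thus $D(y,x)\le(\rho'-1)M(x)$, and (2) gives

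$$D(x,y)\le(\kappa-1)(\rho'-1)M(x)+\kappa[G_Q(x)-G_Q(y)].\tag{10}$$

(a) The last term of (10) is nonpositive. Hence, for every $P$,

$$G_P(x)\le G_P(y)+(\kappa-1)(\rho'-1)G_P(x).$$

Rearrange, and use $G_P(y)\le\rho'\inf_{y'}G_P(y')$.

(b) Put $s=M(x)/M_0-1$. The point mass at $\mu$ shows that $M_0\le M(y)\le\rho'M_0$. The optimality of $x$ therefore gives

$$\kappa[G_Q(x)-G_Q(y)]\le\tfrac12(\kappa-1)M_0\big[(\rho'-1)^2-s^2\big].$$

By (10),

$$D(x,y)\le(\kappa-1)M_0\Big[(\rho'-1)(1+s)+\tfrac12(\rho'-1)^2-\tfrac12s^2\Big]\le(\kappa-1)\rho'(\rho'-1)M_0 .$$

Divide $G_P(x)\le G_P(y)+D(x,y)$ by $\inf_{y'}G_P(y')\ge M_0$.

(c) For every $P$ we have $M_0\le\inf_{y'}G_P(y')\le\Gamma M_0$. Hence $AEVD(y)\le(\rho'-1)\Gamma M_0$ and $REVD(x)-1\le AEVD(x)/M_0$. The claim now follows from Theorem 2. ∎
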